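# When clipped inertia accelerates split inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial methods for split inverse problems commonly use the clipped parameter $\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$. We show that this rule can give nearly optimal acceleration when $\theta=1$. The setting is the consistent split common fixed point problem with multiple output sets in Hilbert spaces. With prescribed caps $\epsilon_n$ and nonincreasing self-adaptive step sizes, our first method converges strongly to the minimum-norm solution for multivalued demicontractive mappings, under endpoint and demiclosedness conditions. For projections and proximal mappings, the same iterates have residual $O(\omega_n/n)$, where $\omega_n\to\infty$ is chosen in advance and may grow arbitrarily slowly. If $\theta\ne1$, or if the caps obey the customary restrictions, the worst-case residual of this method is not $o(n^{-1/2})$. A second method ties the cap to the residual and is Fejér monotone. For projections it has the optimal residual order $O(1/n)$, counted from any iterate, and it accelerates under unknown Hölder error bounds without restarts.

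*Key words and phrases.* Split inverse problems. Demicontractive mappings. Inertial technique. Acceleration. Fejér monotonicity.

## 1. Introduction

A *split inverse problem* asks for a solution of one inverse problem whose images under given linear operators solve others. The model began with the split feasibility problem of Censor and Elfving [7]. Censor and Segal [8] replaced the convex sets by fixed point sets, and Reich *et al.* [17] allowed several output spaces.

Let $H=H_0,H_1,\dots,H_N$ be real Hilbert spaces. Let $A_i:H\to H_i$ be nonzero bounded linear operators with $A_0=I$, and let $T_i$ be a multivalued mapping on $H_i$. The *split common fixed point problem with multiple output sets* is to find a point of

$$\Omega:=\{x\in H: A_ix\in T_i(A_ix),\ i=0,\dots,N\}\neq\emptyset. \tag{1.1}$$

Several mappings on one space are covered by repeating an operator. We measure progress by the residual

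$$\operatorname{res}(x):=\max_i d\big(A_ix,T_i(A_ix)\big).$$

For demicontractive mappings, Alakoya, Mewomo and Gibali [1] proposed the following method, written here with a single index.

**Algorithm 1.1.** Choose $0\le\theta_n\le\hat\theta_n$, where

$$\hat\theta_n=\min\Big\{\theta,\frac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\}\qquad(\hat\theta_n=\theta\text{ if }x_n=x_{n-1}). \tag{1.2}$$

Compute $w_n=(1-\alpha_n)(x_n+\theta_n(x_n-x_{n-1}))$, select $e_{n,i}\in A_iw_n-T_i(A_iw_n)$, and put

$$x_{n+1}=w_n-(1-\xi_n)\sum_{i:\,e_{n,i}\ne0}\delta_{n,i}(\phi_{n,i}+\phi_i)\frac{\|e_{n,i}\|^2}{\|A_i^*e_{n,i}\|^2}A_i^*e_{n,i}.$$

They obtained strong convergence to the minimum-norm solution for any $\theta>0$, under conditions that include

$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \epsilon_n/\alpha_n\to0. \tag{1.3}$$

The purpose of the inertial term is to gain speed, but the evidence for this in [1] is numerical. Condition (1.3), like the common alternative $\sum\epsilon_n<\infty$, makes the term a negligible perturbation in the proof. Two questions arise.

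*Can the rule (1.2) improve the order of convergence? Can it do so in a method that still finds the minimum-norm solution for multivalued demicontractive mappings?*

Both answers are positive. We work under the endpoint and demiclosedness conditions of Section 3 and use nonincreasing self-adaptive steps.

1. With $\theta=1$ and $\alpha_n/\epsilon_n\to0$, which reverses the last condition in (1.3), a suitable choice of parameters gives strong convergence to the minimum-norm solution (Theorem 4.5). For proximal mappings, the same iterates have residual $O(\omega_n/n)$, for any preassigned $\omega_n\to\infty$ (Theorem 4.7).
2. For every $\theta\neq1$, the worst-case residual of this method is not $o(n^{-1/2})$. The same is true of Algorithm 1.1 under (1.3), already for two equally treated lines in the plane (Section 6).
3. With $\alpha_n=0$ and a cap proportional to the last weighted residual, the iterates are Fejér monotone. For projections they satisfy $\operatorname{res}(x_{m+l})\le C\,d(x_m,\Omega)/l$ for all $m,l\ge1$ (Theorem 4.8).

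The order $1/n$ cannot be improved uniformly in the dimension, even for consistent linear equations [15]. The value $\theta=1$ matters because (1.2) then projects the velocity $x_n-x_{n-1}$ onto a ball. A projection cannot move the velocity away from any target velocity inside that ball.

For projections, the order $1/n$ is classically attained with Nesterov's momentum schedule [6, 16]. Prescribed damping has also been combined with Tikhonov regularization to give nearly optimal rates and strong convergence [3, 12]. Those results require a convex objective, whereas our convergence proofs do not. Polyak's step alone does not improve the worst-case order [11].

The third result also applies to smooth convex minimization with a known optimal value. There, restarts adapt optimally to unknown error bounds [18]. Without restarts, the Polyak momentum method of Barré, Taylor and d'Aspremont [4] has a guarantee of order $(L/\mu)^{3/4}\log(1/\varepsilon)$, where $L/\mu$ is the condition number. The autonomous system of Maier, Castera and Ochs [13] comes arbitrarily close to the rate $t^{-2}$ in continuous time. Section 5.3 gives an autonomous, Fejér monotone iteration with the exact orders $(L/\mu)^{1/2}\log(1/\varepsilon)$ and $n^{-2}$.

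We use the basic inequality of Beck and Teboulle [6], and second-order distance estimates in the manner of Alvarez and Attouch [2] and Maingé [14]. Speed limits occur in relativistic optimization methods [10], and a limit depending on the objective value occurs in [9].

Section 2 collects the tools. Section 3 states the methods and Section 4 analyzes them. Section 5 gives applications, Section 6 gives the lower bounds, and Section 7 concludes.

## 2. Preliminaries

We write $CB(H)$ for the family of nonempty closed bounded subsets of $H$, $\mathcal H$ for the Pompeiu–Hausdorff metric, $F(T)=\{y:y\in Ty\}$, and $t^+=\max\{t,0\}$.

**Definition 2.1.** Let $T:H\to CB(H)$ with $F(T)\ne\emptyset$.

(i) $T$ is *$k$-demicontractive*, where $0\le k<1$, if $\mathcal H(Ty,Tq)^2\le\|y-q\|^2+k\,d(y,Ty)^2$ for all $y\in H$ and $q\in F(T)$.

(ii) $I-T$ is *demiclosed at zero* if $y_n\rightharpoonup y$, $z_n\in Ty_n$ and $\|y_n-z_n\|\to0$ imply $y\in F(T)$.

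If $T$ is $k$-demicontractive, $Tq=\{q\}$ and $z\in Ty$, then $\|z-q\|^2\le\|y-q\|^2+k\|y-z\|^2$. Expanding the left side gives

$$2\langle y-z,y-q\rangle\ge(1-k)\|y-z\|^2. \tag{2.1}$$

**Lemma 2.2** ([5]). *Let $G:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with a minimizer. Let $T=\operatorname{prox}_G$ and*

$$\psi(y)=\min_z\{G(z)+\tfrac12\|y-z\|^2\}-\min G.$$

*Then $T$ is nonexpansive, $I-T$ is demiclosed at zero, and $F(T)=\arg\min G$. The function $\psi$ is convex, its gradient $I-T$ is $1$-Lipschitz, and*

$$\|y-Ty\|^2\le2\psi(y)\le d(y,F(T))^2.$$

*When $T$ is a metric projection, both inequalities are equalities.*

A sequence is *Fejér monotone* with respect to a nonempty set $\Omega$ if $\|x_{n+1}-p\|\le\|x_n-p\|$ for all $p\in\Omega$ and all $n$. If its weak cluster points also lie in $\Omega$, it converges weakly to a point of $\Omega$ [5].

**Lemma 2.3.** *Let $u$ be the projection of $v$ onto the closed ball of radius $\epsilon\ge0$ about the origin, and let $s=\|v-u\|$. If $\|q\|\le\epsilon$, then*

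$$\|v-q\|^2\ge\|u-q\|^2+2s(\epsilon-\|q\|)+s^2.$$

*Proof.* This is clear if $s=0$ or $\epsilon=0$. Otherwise $\|u\|=\epsilon$ and $v-u=su/\epsilon$, so $\langle v-u,u-q\rangle\ge s(\epsilon-\|q\|)$. Expand $\|(v-u)+(u-q)\|^2$. □

## 3. Main results

**Assumption A.**

- (A1) Each $T_i:H_i\to CB(H_i)$ is $k$-demicontractive, and each $I-T_i$ is demiclosed at zero.
- (A2) $\Omega\ne\emptyset$, and $T_i(A_ip)=\{A_ip\}$ for all $p\in\Omega$ and all $i$.
- (A3) $\delta_i>0$, $\sum_i\delta_i=1$ and $0<\phi<(1-k)/3$. We put $\kappa=1-k-3\phi\in(0,1)$.

Conditions (A1) and (A2) are those used in the proof of [1, Theorem 4.3].

**Assumption B.** The positive sequences $\{\epsilon_n\}$ and $\{\sigma_n\}$ are nonincreasing, $\{n\epsilon_n\}$ and $\{n\sigma_n\}$ are nondecreasing, $\sigma_1\le\frac12$, and

$$n\epsilon_n\to\infty,\qquad \epsilon_n/\sigma_n\to0,\qquad \sigma_n^2/\epsilon_n\to0.$$

**Algorithm 3.1** (prescribed caps).

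**Step 0.** Choose $x_0=x_1\in H$ and $\gamma_{0,i}>0$. Set $n=1$.

**Step 1.** Let $\theta_n=\hat\theta_n$ be given by (1.2) with $\theta=1$.

**Step 2.** Compute

$$\alpha_n=\sigma_n^2+\frac{(1-\theta_n)^+}{2n},\qquad w_n=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

**Step 3.** Select $e_{n,i}\in A_iw_n-T_i(A_iw_n)$. Starting from $\gamma_{n,i}=\gamma_{n-1,i}$, form

$$g_n=\sum_i\delta_i\gamma_{n,i}A_i^*e_{n,i}$$

and test

$$\gamma_{n,i}\|A_i^*e_{n,i}\|^2\le\phi\|e_{n,i}\|^2,\qquad \gamma_{n,i}\|A_ig_n\|^2\le\|g_n\|^2. \tag{3.1}$$

Halve every $\gamma_{n,i}$ that fails a test, recompute $g_n$, and repeat until all tests hold.

**Step 4.** Put $x_{n+1}=w_n-g_n$ and $\rho_n=\big(\sum_i\delta_i\gamma_{n,i}\|e_{n,i}\|^2\big)^{1/2}$. Increase $n$ and return to Step 1.

**Algorithm 3.2** (self-adaptive caps). Run the same steps with $\alpha_n=0$, $\epsilon_1=0$ and

$$\epsilon_{n+1}=\tfrac{\kappa}{4}\rho_n.$$

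**Remark 3.3.**

- Neither method needs an operator norm or solves a maximum distance problem. The tests require no further evaluations of the $T_i$.
- Suppose that $A_iA_i^*=\|A_i\|^2I$ and $\gamma_{0,i}=\phi/\|A_i\|^2$. Then no halving occurs, and Algorithm 3.1 is the recursion of Algorithm 1.1 with different parameters.
- Let $\omega_1=1$, let $\omega_n$ be nondecreasing and unbounded, and let $\omega_n/\sqrt n$ be nonincreasing. Then Assumption B holds for
$$\epsilon_n=\sqrt{\omega_n}/n,\qquad \sigma_n=\omega_n/(2n).$$
Every sequence $\tilde\omega_n\ge1$ tending to infinity has such a minorant: take $\omega_{n+1}=\min\{\omega_n\sqrt{1+1/n},\ \inf_{l>n}\tilde\omega_l\}$.
- Assumption B implies $\sigma_n\to0$, $\epsilon_n\to0$, $n\sigma_n\to\infty$ and
$$\alpha_n\le\bar\alpha_n:=\sigma_n^2+\tfrac1{2n}\le\tfrac34,\qquad \bar\alpha_n/\epsilon_n\to0. \tag{3.2}$$

## 4. Convergence analysis

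Assumption A holds throughout this section. Assumption B holds whenever Algorithm 3.1 is considered.

By (2.1), every $p\in\Omega$ satisfies

$$2\langle A_ix-z,A_ix-A_ip\rangle\ge(1-k)\|A_ix-z\|^2$$

for all $i$, $x\in H$ and $z\in T_i(A_ix)$. Conversely, taking $x=p$ shows that these inequalities imply $p\in\Omega$. Thus $\Omega$ is closed and convex, and $\hat x=P_\Omega(0)$ exists.

We write

$$v_n=x_n-x_{n-1},\qquad u_n=\theta_nv_n,\qquad s_n=\|v_n-u_n\|,\qquad a_n=w_n-x_n.$$

Then $u_n$ is the projection of $v_n$ onto the ball of radius $\epsilon_n$, and $v_{n+1}=a_n-g_n$. For a given $p\in\Omega$, put

$$D_n=\|x_n-p\|^2,\qquad S_n=2\langle v_n,x_n-p\rangle.$$

**Lemma 4.1.** *Only finitely many halvings occur in an entire run of either algorithm, and*

$$\delta_i\gamma_{n,i}\ge\underline\gamma:=\min_j\delta_j\min\Big\{\gamma_{0,j},\frac{\phi}{2\|A_j\|^2}\Big\}>0.$$

*Proof.* Both tests hold for the index $i$ as soon as $\gamma_{n,i}\|A_i\|^2\le\phi$. □

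**Lemma 4.2.** *For either algorithm and every $p\in\Omega$, we have $D_{n+1}\le D_n+S_{n+1}$ and*

$$\|g_n\|^2\le\phi\rho_n^2,\qquad 2\langle g_n,w_n-p\rangle\ge(1-k)\rho_n^2, \tag{4.1}$$

$$D_{n+1}\le\|w_n-p\|^2-\kappa\rho_n^2, \tag{4.2}$$

$$S_{n+1}\le2\langle a_n,x_n-p\rangle+3\|a_n\|^2-\kappa\rho_n^2. \tag{4.3}$$

*Proof.* First, $D_{n+1}-D_n=S_{n+1}-\|v_{n+1}\|^2$. The convexity of $\|\cdot\|^2$ and the first test in (3.1) give the first part of (4.1), and (2.1) gives the second. Expanding $\|w_n-g_n-p\|^2$ yields (4.2). Finally,

$$S_{n+1}=2\langle a_n,x_n-p\rangle+2\|a_n\|^2-2\langle a_n,g_n\rangle+2\|g_n\|^2-2\langle g_n,w_n-p\rangle.$$

Apply $-2\langle a_n,g_n\rangle\le\|a_n\|^2+\|g_n\|^2$ and (4.1). □

We first study Algorithm 3.1, with $p=\hat x$. Fix $R\ge\max\{1,\|\hat x\|,\|x_1-\hat x\|\}$. The letter $C$ denotes constants that depend only on $R$, $k$, an upper bound for the $\|A_i\|$, and the parameters of the algorithm. They do not depend on the dimensions.

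Since $a_n=(1-\alpha_n)u_n-\alpha_nx_n$ and $\alpha_n\ge\sigma_n^2$, inequality (4.3) gives

$$S_{n+1}\le t_nS_n-\alpha_nb_n, \tag{4.4}$$

where $t_n=(1-\alpha_n)\theta_n\in[0,1]$ and

$$b_n=2\langle x_n,x_n-\hat x\rangle+\frac{\kappa\rho_n^2}{\alpha_n}-\frac{6\epsilon_n^2}{\sigma_n^2}-6\alpha_n\|x_n\|^2.$$

The next lemma replaces the usual argument based on $\sum\alpha_n=\infty$. The term $\sigma_n^2$ in $\alpha_n$ stops outward motion. The other term maintains inward motion when the velocity is clipped.

**Lemma 4.3.** *For every $\Lambda>0$ there is an index $m_\Lambda$, depending only on $\Lambda$, $\{\epsilon_n\}$ and $\{\sigma_n\}$, with the following property. Suppose that $b>0$, $m_\Lambda\le m\le m'$, $\|x_m-\hat x\|\le\Lambda b$, and $b_n\ge b$ for $m\le n<m'$. Then*

$$D_{m'}\le D_m+b-\frac b4\sum_{n=m+1}^{m'}\frac1n.$$

*Proof.* Put $J=2\Lambda\epsilon_m+1/m$. As $m\to\infty$, we have $J/\sigma_m\to0$ and $m\sigma_m\to\infty$. Choose $m_\Lambda$ so that

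$$J\le m\sigma_m^2/16\quad\text{and}\quad 8J^2\le\sigma_m^2\qquad(m\ge m_\Lambda).$$

Let $K_n=S_n+b/(4n)$. We have

$$\frac{1-t_n}{4n}\le\frac{1-\theta_n}{4n}+\frac{\alpha_n}4\le\frac{3\alpha_n}4.$$

Hence (4.4) implies

$$K_{n+1}\le t_nK_n-b\sigma_n^2/4\qquad(m\le n<m').$$

Moreover, $t_mK_m\le2\epsilon_m\|x_m-\hat x\|+b/(4m)\le bJ$, and $\sigma_n\ge\sigma_m/2$ for $m\le n\le2m$. By induction,

$$K_{m+j}\le b\,(J-j\sigma_m^2/16)^+$$

for $1\le j\le\min\{m,m'-m\}$. The right side vanishes at $j=m$, and a nonpositive $K_n$ stays nonpositive up to the index $m'$. The estimate therefore holds for all $1\le j\le m'-m$.

Summing gives $\sum_{n=m+1}^{m'}K_n\le8bJ^2/\sigma_m^2\le b$. Now use $D_n-D_{n-1}\le K_n-b/(4n)$. □

**Lemma 4.4.** *The iterates of Algorithm 3.1 satisfy $\|x_n\|\le C$ and $\|a_n\|\le C\epsilon_n$.*

*Proof.* By (4.2) and the definition of $w_n$,

$$\|x_{n+1}-\hat x\|\le\max\{\|x_n-\hat x\|,R\}+\epsilon_n. \tag{4.5}$$

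If $d=\|x_n-\hat x\|\ge2R$, then $2\langle x_n,x_n-\hat x\rangle\ge d^2\ge4$ and $\|x_n\|\le3d/2$. Thus there is an index $n_0\ge m_2$, depending only on $\{\epsilon_n\}$ and $\{\sigma_n\}$, such that for $n\ge n_0$ we have $\epsilon_n\le1$ and

$$\|x_n-\hat x\|\ge2R\ \Longrightarrow\ b_n\ge D_n/2.$$

Let $B=2R+\sum_{n<n_0}\epsilon_n$. By (4.5), $\|x_n-\hat x\|\le B$ for $n\le n_0$.

Suppose that $\|x_{m'}-\hat x\|>B$. Let $m$ be the least index such that $\|x_n-\hat x\|>B$ throughout $[m,m']$. Then $m>n_0$, and (4.5) gives $\|x_m-\hat x\|\le B+1\le B^2$. Lemma 4.3, with $b=B^2/2$ and $\Lambda=2$, yields $D_{m'}\le(B+1)^2+B^2/2$.

This proves the first bound. The second follows from (3.2). □

**Theorem 4.5.** *Under Assumptions A and B, the sequence generated by Algorithm 3.1 converges strongly to $\hat x=P_\Omega(0)$. Moreover, $\min_{n\le l<2n}\operatorname{res}(w_l)\le C\sqrt{\epsilon_n}$.*

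*Proof.* Fix $\eta>0$. We claim that, for all sufficiently large $n$,

$$\|x_n-\hat x\|\ge\eta\ \Longrightarrow\ b_n\ge\eta^2. \tag{4.6}$$

Otherwise there is a subsequence along which $\|x_n-\hat x\|\ge\eta$, $b_n<\eta^2$ and $x_n\rightharpoonup q$. Along it, $\rho_n^2/\alpha_n$ is bounded, so $\rho_n\to0$. Lemma 4.1 gives $e_{n,i}\to0$ for each $i$. Since $a_n\to0$, we have $A_iw_n\rightharpoonup A_iq$, and demiclosedness gives $q\in\Omega$. Along this subsequence,

$$\liminf b_n\ge2\eta^2+2\langle\hat x,q-\hat x\rangle\ge2\eta^2,$$

a contradiction.

By Lemma 4.4, one value of $\Lambda$ satisfies $\|x_n-\hat x\|\le\Lambda\eta^2$ for all $n$. By (4.6), Lemma 4.3 applies with $b=\eta^2$ to every sufficiently late block of consecutive indices on which $\|x_n-\hat x\|\ge\eta$. Such a block is finite, because the harmonic series diverges.

If a sufficiently late maximal block begins at $m$, then (4.2) gives $\|x_m-\hat x\|\le\eta+\|a_{m-1}\|\le2\eta$. Hence $D_n\le5\eta^2$ throughout the block. It follows that $\limsup D_n\le5\eta^2$. Since $\eta$ was arbitrary, $x_n\to\hat x$.

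Finally, (4.2) and Lemma 4.4 give $\kappa\rho_l^2\le D_l-D_{l+1}+C\epsilon_l$. Sum over $n\le l<2n$, and use $n\epsilon_n\ge\epsilon_1$ and $\rho_l^2\ge\underline\gamma\operatorname{res}(w_l)^2$. □

We turn to acceleration. When the $T_i$ are proximal mappings, let $\psi_i$ be the functions from Lemma 2.2 and put

$$\Phi_n(x)=\sum_i\delta_i\gamma_{n,i}\psi_i(A_ix),\qquad f_n=2\Phi_{n-1}(x_n).$$

Each $\Phi_n$ is convex and vanishes on $\Omega$. Also $0\le\Phi_n\le\Phi_{n-1}$, $g_n=\nabla\Phi_n(w_n)$ and

$$f_n\ge\underline\gamma\operatorname{res}(x_n)^2. \tag{4.7}$$

**Lemma 4.6.** *Let the $T_i$ be proximal mappings. For either algorithm, $f_{n+1}\le2\Phi_n(w_n)$. If $p\in\Omega$, $\tau\in[0,1]$ and $q=\tau(p-x_n)$, then*

$$f_{n+1}+\|v_{n+1}-q\|^2\le(1-\tau)f_n+\|a_n-q\|^2. \tag{4.8}$$

*Proof.* Since $\nabla\psi_i$ is $1$-Lipschitz, the second test in (3.1) gives

$$f_{n+1}\le2\Phi_n(w_n)-2\|g_n\|^2+\sum_i\delta_i\gamma_{n,i}\|A_ig_n\|^2\le2\Phi_n(w_n)-\|g_n\|^2.$$

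By convexity,

$$2\Phi_n(w_n)\le2\Phi_n(x_n+q)+2\langle g_n,a_n-q\rangle\le(1-\tau)f_n+2\langle g_n,a_n-q\rangle.$$

Combine these inequalities and use $v_{n+1}=a_n-g_n$. □

**Theorem 4.7.** *Suppose that Assumptions A and B hold and that every $T_i$ is a proximal mapping, for example a metric projection. Then the iterates of Algorithm 3.1 satisfy*

$$f_n\le C\sigma_n^2\quad\text{and}\quad\operatorname{res}(x_n)\le C\sigma_n\qquad(n\ge1).$$

*For the parameters of Remark 3.3, this gives $\operatorname{res}(x_n)\le C\omega_n/n$.*

*Proof.* By Lemma 4.4, there is a constant $B$ with $\epsilon_1\le B\le C$ that bounds all $\|x_n-\hat x\|$ and $\|x_n+u_n\|$. Define

$$\tau_n=\frac{\epsilon_n}{8B},\qquad q_n=\tau_n(\hat x-x_n),\qquad V_n=f_n+\|a_n-q_n\|^2.$$

Write $\epsilon=\epsilon_{n+1}$ and $s=s_{n+1}$. Assumption B gives $0\le\epsilon_n-\epsilon\le\epsilon/n$. In particular, $\|q_n\|\le\epsilon/4$. By Lemma 2.3,

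$$\|u_{n+1}-q_n\|^2\le\|v_{n+1}-q_n\|^2-\tfrac32s\epsilon-s^2. \tag{4.9}$$

We have $a_{n+1}-q_{n+1}=u_{n+1}-q_n+\zeta$, where

$$\zeta=-\alpha_{n+1}(x_{n+1}+u_{n+1})+\tau_nv_{n+1}+(\tau_n-\tau_{n+1})(\hat x-x_{n+1}).$$

Since $1-\theta_{n+1}\le s/\epsilon$ and $\|v_{n+1}\|\le\epsilon+s$,

$$\|\zeta\|\le\Big(\frac{B}{2n\epsilon}+\tau_n\Big)s+B\sigma_n^2+\tau_n\epsilon+\frac{\epsilon}{8n}.$$

By Assumption B, there is an index $n_1\le C$ such that

$$\|\zeta\|\le\tfrac12s+C\sigma_n^2\quad\text{and}\quad n\tau_n\ge4\qquad(n\ge n_1).$$

For these $n$, we use $\|u_{n+1}-q_n\|\le5\epsilon/4$, the bound $\sigma_n^2\le C\epsilon_n$, and then (4.9):

$$\begin{aligned}
\|a_{n+1}-q_{n+1}\|^2&\le\|u_{n+1}-q_n\|^2+\tfrac54s\epsilon+\tfrac12s^2+C\epsilon_n\sigma_n^2\\
&\le\|v_{n+1}-q_n\|^2+C\epsilon_n\sigma_n^2.
\end{aligned}$$

Insert this into (4.8). As $\|a_n-q_n\|^2\le C\epsilon_n^2\le C\sigma_n^2$, there is a constant $C_1\le C$ with

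$$V_{n+1}\le(1-\tau_n)V_n+C_1\tau_n\sigma_n^2\qquad(n\ge n_1).$$

For the same indices,

$$\sigma_{n+1}^2\ge(1-2/n)\sigma_n^2\ge(1-\tau_n/2)\sigma_n^2.$$

Induction gives $V_n\le\max\{2C_1,V_{n_1}/\sigma_{n_1}^2\}\,\sigma_n^2$ for $n\ge n_1$. Lemmas 2.2 and 4.4 give $V_n\le C$ for $n\le n_1$. The result follows from (4.7). □

With self-adaptive caps, the extra factor disappears and the estimate can be started at any iterate.

**Theorem 4.8.** *Let $\{x_n\}$ be generated by Algorithm 3.2 under Assumption A.*

(i) *For every $p\in\Omega$,*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\kappa\rho_n^2,$$
*and $\{x_n\}$ converges weakly to a point of $\Omega$.*

(ii) *If every $T_i$ is the metric projection onto a closed convex set, then*
$$\sqrt{\underline\gamma}\,\operatorname{res}(x_{m+l})\le\sqrt{f_{m+l}}\le\frac{70}{\kappa^2}\,\frac{d(x_m,\Omega)}{l}\qquad(m,l\ge1).$$

*Proof.* (i) Here $a_n=u_n$. With $h_n=2\langle u_n,p-x_n\rangle-3\|u_n\|^2$, inequality (4.3) reads

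$$S_{n+1}\le-h_n-\kappa\rho_n^2. \tag{4.10}$$

We show by induction that $h_n\ge\|u_n\|^2$. This holds for $n=1$, since $u_1=0$. Assume it holds for $n$. We have $4\|u_{n+1}\|\le\kappa\rho_n$, and (4.1) gives $\|v_{n+1}\|\le\|u_n\|+\frac35\rho_n$. Therefore

$$\begin{aligned}
h_{n+1}-\|u_{n+1}\|^2&=\theta_{n+1}\big(-S_{n+1}-4\|u_{n+1}\|\|v_{n+1}\|\big)\\
&\ge\theta_{n+1}\big(\|u_n\|^2-\kappa\rho_n\|u_n\|+\tfrac25\kappa\rho_n^2\big)\ge0,
\end{aligned}$$

because $\kappa^2/4\le2\kappa/5$.

It follows that $D_{n+1}-D_n\le S_{n+1}\le-\kappa\rho_n^2$. Thus $\rho_n\to0$, so $u_n\to0$ and $e_{n,i}\to0$. Demiclosedness places every weak cluster point in $\Omega$, and Fejér monotonicity gives weak convergence.

(ii) Put $E_n=f_n+\|u_n\|^2$. For projections, $2\Phi_n(w_n)=\rho_n^2$. Lemma 4.6 and the choice of the cap give

$$E_{n+1}\le\tfrac{17}{16}\rho_n^2. \tag{4.11}$$

Apply (4.8) with $\tau=0$, Lemma 2.3 with $q=0$, and then (4.11):

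$$E_n\ge E_{n+1}+\tfrac\kappa2\rho_ns_{n+1}+s_{n+1}^2\ge\Big(\sqrt{E_{n+1}}+\tfrac\kappa5s_{n+1}\Big)^2.$$

Hence $E_n$ is nonincreasing, and the total velocity removed by clipping satisfies

$$\sum_{n>m}s_n\le\frac5\kappa\sqrt{E_m}. \tag{4.12}$$

Let $d_m=d(x_m,\Omega)$ and take $p=P_\Omega(x_m)$. By (i), $\|x_n-p\|\le d_m$ for $n\ge m$. For these $n$, inequality (4.10) gives

$$\kappa\rho_n^2\le2\langle v_{n+1},p-x_{n+1}\rangle-h_n\le h_{n+1}-h_n+3\|u_{n+1}\|^2+2d_ms_{n+1}.$$

Since $3\|u_{n+1}\|^2\le\frac3{16}\kappa\rho_n^2$, it follows from (4.11) that

$$\tfrac23\kappa E_{n+1}\le h_{n+1}-h_n+2d_ms_{n+1}.$$

Sum over $n\ge m$, using $h_m\ge0$, $h_n\to0$ and (4.12). This yields

$$\sum_{n>m}E_n\le\frac{15}{\kappa^2}\,d_m\sqrt{E_m}\qquad(m\ge1). \tag{4.13}$$

Fix $m$ and put $M=70\kappa^{-2}d_m$. We prove $l\sqrt{E_{m+l}}\le M$ by induction on $l$. For $l=1$, part (i) and (4.11) give $E_{m+1}\le17d_m^2/(16\kappa)\le M^2$.

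For $l\ge2$, let $j=\lfloor l/2\rfloor$, so that $j(l-j)\ge2l^2/9$. Apply (4.13) at the index $m+j$. Since $d_{m+j}\le d_m$,

$$(l-j)E_{m+l}\le\frac{15}{\kappa^2}\,d_m\frac Mj.$$

Thus $l^2E_{m+l}\le\frac{135}{2}\kappa^{-2}d_mM\le M^2$. Together with (4.7), this proves (ii). □

## 5. Applications

### 5.1. Split feasibility problem with multiple output sets

Let $T_i=P_{Q_i}$, where the $Q_i\subset H_i$ are closed and convex and $\Omega=\bigcap_iA_i^{-1}(Q_i)\neq\emptyset$. Conditions (A1) and (A2) hold with $k=0$. Put $C_0=70\kappa^{-2}\underline\gamma^{-1/2}$.

**Theorem 5.1.** *Let $\{x_n\}$ be generated by Algorithm 3.2 under (A3). Suppose that*

$$d(x,\Omega)\le K\operatorname{res}(x)^\nu$$

*on a ball containing the iterates, where $K>0$ and $0<\nu\le1$. Then $x_n$ converges strongly to some $x^*\in\Omega$, and $\|x_n-x^*\|\le2d(x_n,\Omega)$.*

(i) *If $\nu=1$, the distance to $\Omega$ is at least halved in every $\lceil2KC_0\rceil$ iterations.*

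(ii) *If $\nu<1$, then $\|x_n-x^*\|=O(n^{-\nu/(1-\nu)})$ and $\operatorname{res}(x_n)=O(n^{-1/(1-\nu)})$.*

*Proof.* Let $x^*$ be the weak limit and let $d_n=d(x_n,\Omega)$. Fejér monotonicity shows that $d_n$ is nonincreasing and that $\|x^*-P_\Omega(x_n)\|\le d_n$. Hence $\|x_n-x^*\|\le2d_n$.

Theorem 4.8 gives $d_{m+l}\le K(C_0d_m/l)^\nu$, which proves (i). For (ii), put $\beta=\nu/(1-\nu)$ and $z_j=2^{j\beta}d_{2^j}$. Then $z_{j+1}\le2^\beta KC_0^\nu z_j^\nu$, so $\{z_j\}$ is bounded and $d_n=O(n^{-\beta})$. Apply Theorem 4.8 once more, with $l=\lfloor n/2\rfloor$. □

The algorithm uses neither $K$ nor $\nu$. The exponents in (ii) are twice those that the usual argument draws from (4.2) without inertia.

### 5.2. Split convex minimization problem with multiple output sets

Let $G_i:H_i\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Suppose that $\Omega=\bigcap_iA_i^{-1}(\arg\min G_i)\ne\emptyset$.

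**Theorem 5.2.** *Under (A3) with $k=0$ and Assumption B, Algorithm 3.1 with $T_i=\operatorname{prox}_{G_i}$ converges strongly to $P_\Omega(0)$. For every $i$,*

$$G_i(T_iA_ix_n)-\min G_i+\tfrac12\|A_ix_n-T_iA_ix_n\|^2\le C\sigma_n^2.$$

*Proof.* The left side equals $\psi_i(A_ix_n)$, which is at most $f_n/(2\underline\gamma)$. Apply Theorems 4.5 and 4.7. □

### 5.3. Smooth convex minimization with a known optimal value

**Theorem 5.3.** *Let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, minimum value $f^*$ and nonempty set of minimizers $\Omega$. Starting from $x_0=x_1$ and $\epsilon_1=0$, use (1.2) with $\theta=1$ to define*

$$w_n=x_n+\hat\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=w_n-\frac{\nabla f(w_n)}{6L},\qquad \epsilon_{n+1}=\frac18\sqrt{\frac{f(w_n)-f^*}{3L}}.$$

*Then $\{x_n\}$ is Fejér monotone with respect to $\Omega$, converges weakly to a minimizer, and satisfies*

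$$f(x_{m+l})-f^*\le3L\Big(\frac{280\,d(x_m,\Omega)}{l}\Big)^2\qquad(m,l\ge1).$$

*If $f-f^*\ge\frac\mu2d(\cdot,\Omega)^2$ with $0<\mu\le L$, the distance to $\Omega$ is halved in every $O(\sqrt{L/\mu})$ iterations.*

*Proof.* Take $\Phi_n=(f-f^*)/(6L)$, $g_n=\nabla\Phi_n(w_n)$ and $\rho_n^2=2\Phi_n(w_n)$. Convexity and the inequality $\|\nabla f\|^2\le2L(f-f^*)$ give (4.1) with $k=0$ and $\phi=1/6$. Thus $\kappa=1/2$ and $\epsilon_{n+1}=\kappa\rho_n/4$.

The descent lemma gives $2\Phi_n(x_{n+1})\le2\Phi_n(w_n)-\|g_n\|^2$, so Lemma 4.6 also holds. The proof of Theorem 4.8 now applies, with weak lower semicontinuity of $f$ in place of demiclosedness. For the last assertion, take $l=\lceil560\sqrt{6L/\mu}\rceil$. □

## 6. Examples

The following examples are analyzed exactly. They show that the parameter choices above cannot be replaced by the customary ones.

In $\mathbb R^2$, take $N=1$, $A_0=A_1=I$ and $T_i=P_{Q_i}$, where $Q_0,Q_1$ are the lines through $(p,0)$ that make angles $\pm\varphi$ with the horizontal axis. Consider any iteration

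$$w_n=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\qquad x_{n+1}=w_n-\lambda_n\sum_{i=0}^1(w_n-P_{Q_i}w_n), \tag{6.1}$$

with $x_0=x_1$ and

$$0\le\theta_n\le\hat\theta_n,\qquad0\le\lambda_n\le\bar\lambda,\qquad0\le\alpha_n\le\bar\alpha_n<1,\qquad\bar\alpha_n\to0.$$

Here $\theta$, $\bar\lambda$, $\{\epsilon_n\}$ and $\{\bar\alpha_n\}$ are fixed, while $\theta_n,\lambda_n,\alpha_n$ may depend on the run. When started on the horizontal axis with equal weights and equal step parameters, Algorithms 1.1 and 3.1 both have this form.

**Theorem 6.1.** *Suppose that one of the following holds.*

(a) *$\theta<1$.*

(b) *$\epsilon_n\le K\alpha_n+\eta_n$, for a fixed $K\ge0$ and a fixed summable sequence $\eta_n\ge0$.*

(c) *$\theta>1$, $\theta_n=\hat\theta_n$, $\epsilon_n\downarrow0$, $\inf_nn\epsilon_n>0$ and $\bar\alpha_n/\epsilon_n\to0$.*

*Then there are $R,c>0$ with the following property. For every sufficiently large $m$, one of these problems and a starting point, with $|p|\le R$ and $\|x_1\|\le R$, give*

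$$\max_{m\le n\le2m}\operatorname{res}(x_n)\ge c/\sqrt m.$$

*In cases (a) and (b), the bound $\operatorname{res}(x_n)\ge c/\sqrt m$ holds for every $n\le2m$.*

*Proof.* The horizontal axis is invariant, and we identify it with $\mathbb R$. On it, $\operatorname{res}(x)=|x-p|\sin\varphi$. Take $\sin^2\varphi=c_0/m$, where $c_0>0$ will be small and independent of $m$. Then

$$x_{n+1}=(1-\mu_n)w_n+\mu_np,\qquad 0\le\mu_n:=2\lambda_n\sin^2\varphi\le\mu:=2\bar\lambda c_0/m.$$

Thus $m\mu$ is a constant that we may make as small as we wish, and we may assume $\mu\le1/2$. With $v_n=x_n-x_{n-1}$ and $u_n=\theta_nv_n$,

$$v_{n+1}=u_n-\ell_n(x_n+u_n)+\mu_np, \tag{6.2}$$

where $\ell_n=1-(1-\mu_n)(1-\alpha_n)\in[0,1]$ and $\ell_n\le\mu+\bar\alpha_n$. It suffices to bound $|x_n-p|$ below by a positive constant at the required indices.

*Case (a).* Take $x_1=0$ and $p=1$, and let $t=1/(1-\theta)$. There is a fixed $n_0$ such that $\ell_n\le1/(8t^2)$ for $n\ge n_0$ and all large $m$. By (6.2), $|x_n|,|v_n|\le C_1\mu$ for $n\le n_0$, where $C_1$ depends only on $n_0$.

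Put $X=\max_{n\le2m}|x_n|$. For $n_0\le n<2m$ we have $|v_{n+1}|\le\theta|v_n|+X/(8t^2)+\mu$. Hence

$$|v_n|\le U:=(C_1+t)\mu+\frac X{8t}\qquad(n\le2m).$$

Suppose that $n\le2m$ and $|x_n|>U$. Let $j<n$ be the last index with $|x_j|\le U$. For $j<l\le n$, the numbers $x_l$ and $x_l+u_l$ all have one sign $\varsigma$. By (6.2), $(\varsigma v_{l+1})^+\le\theta(\varsigma v_l)^++\mu$. Summing gives $|x_n|\le U+t(U+2m\mu)$. Consequently,

$$X\le2tU+2tm\mu\le X/4+2t(C_1+t+1)m\mu.$$

For small $c_0$, this gives $X\le1/2$.

*Case (b).* Take $x_1=0$, $p=4(1+K+\sum\eta_n)$ and $m\mu\le1/8$. We have

$$|x_{n+1}|\le(1-\alpha_n)|x_n|+K\alpha_n+\eta_n+\mu p.$$

By induction, $|x_n|\le K+\sum_{l<n}\eta_l+n\mu p\le p/2$ for $n\le2m$.

*Case (c).* Take $p=0$, and put $\vartheta=1-1/\theta$ and $b=\inf_nn\epsilon_n$. Choose $n_0$ so that $\epsilon_n\le\vartheta/10$ and $\bar\alpha_n\le\vartheta\epsilon_n/8$ for $n\ge n_0$. Choose $c_0$ so that $m\mu\le\vartheta b/16$. Then

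$$\ell_n\le\vartheta\epsilon_n/4\qquad(n_0\le n\le2m).$$

Whenever $x_n\ge\epsilon_n$, we have $x_{n+1}\ge\frac12(1-\bar\alpha_n)(x_n-\epsilon_n)$. We can therefore fix $x_1=R$, independently of $m$, so that $x_{n_0}\ge2$.

Call an index $n$ *saturated* if $\theta|v_n|\ge\epsilon_n$. Suppose that $n\in[n_0,2m]$ is saturated and $|x_n|\le2$. Then $|u_n|=\epsilon_n$, and (6.2) gives $|v_{n+1}-u_n|\le\vartheta\epsilon_n$. So $v_{n+1}$ has the sign of $v_n$ and $|v_{n+1}|\ge\epsilon_n/\theta$. In particular, $n+1$ is saturated.

Assume that $|x_n|\le1$ on $[m,2m]$, since otherwise we are done. We claim that $m$ is saturated. Let $j\in[n_0,m)$ be the last index with $|x_j|\ge2$. By symmetry, assume $x_j\ge2$, so that $v_{j+1}<0$.

If $m$ is not saturated, then no index in $(j,m]$ is. Let $j'\le m$ be the first index after $j$ with $x_{j'}\le1$. For $j<l<j'$, equation (6.2) gives $v_{l+1}\le\theta v_l<0$. Hence

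$$1\le x_j-x_{j'}\le|v_{j'}|\sum_{r\ge0}\theta^{-r}=\frac{|v_{j'}|}{\vartheta}<\frac1{10},$$

a contradiction.

All indices in $[m,2m]$ are therefore saturated, and the motion keeps one direction. Thus

$$|x_{2m}-x_m|\ge\sum_{n=m}^{2m-1}\frac{\epsilon_n}{\theta}\ge\frac b{2\theta},$$

so $\max\{|x_m|,|x_{2m}|\}\ge b/(4\theta)$. □

Case (b) contains both (1.3) and $\sum\epsilon_n<\infty$, for every $\theta$. Cases (a) and (c), together with (3.2) and Theorem 4.7, give the following characterization.

**Corollary 6.2.** *Fix parameters satisfying (A3) and Assumption B, with $N=1$, equal weights and equal initial steps. Run Algorithm 3.1 with an arbitrary $\theta>0$ in Step 1. The following are equivalent.*

(i) *For every $R$, the residual is $o(n^{-1/2})$ uniformly over all consistent split feasibility problems and starting points with $\|A_1\|\le1$, $\|\hat x\|\le R$ and $\|x_1\|\le R$.*

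(ii) *$\theta=1$.*

## 7. Conclusion

Under the customary restrictions on the caps, clipped inertia does not improve on the worst-case order $n^{-1/2}$. With $\theta=1$ and larger caps, it gives a nearly optimal rate for proximal mappings and preserves strong convergence for the multivalued demicontractive problems of Assumption A. Caps tied to the residual give a Fejér monotone method with the optimal order for split feasibility.

The accelerated bounds use nonincreasing step sizes. We do not claim them for the freely varying steps of Algorithm 1.1 with general operators $A_i$, or for general demicontractive mappings. The numerical constants have not been optimized.
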